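# Optimal two-sample testing with the WIKS index: the lower tail of the posterior Kolmogorov distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The WIKS index compares two populations through a weighted posterior expectation of their Kolmogorov distance. The effect of its weight function on power has been an open question. We show that the weight determines the rate of detection. With the fixed weights in current use, WIKS misses smooth alternatives that are polynomially larger than the minimax separation rate. With a weight concentrated far below the sampling error, the same Dirichlet process prior and the same distance give an exact test that attains the minimax rate $N^{-2s/(4s+1)}$ for every Hölder smoothness $s>1/4$. The test is also Bahadur optimal, and a combination of logarithmically many weights adapts optimally to unknown smoothness. No binning, kernel or density model is involved. For $s<1/4$, we prove that no rank test attains the minimax rate.

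**Keywords:** Bayesian nonparametrics, Dirichlet process, minimax testing, two-sample problem.

## 1 Introduction

A two-sample test can be judged by the smallest difference that it reliably detects. With $N$ observations from $s$-smooth densities on $[0,1]^D$, the smallest detectable $L^2$ distance has order $N^{-2s/(4s+D)}$ (Ingster, 1987; Arias-Castro et al., 2018; Kim et al., 2022). The standard tests that reach this rate first smooth the data. The Kolmogorov–Smirnov test does not reach it.

Bayesian nonparametric proposals include Bayes factors based on Pólya trees (Ma and Wong, 2011; Holmes et al., 2015) and tests based on the posterior of a distance under Dirichlet process priors (Swartz, 1999; Al-Labadi and Zarepour, 2017; Al-Labadi, 2018). The WIKS index of Ceregatti, Izbicki and Salasar (2018) belongs to the second group. Its authors report simulations in which it improves on the Kolmogorov–Smirnov test, and they ask how its weight function affects performance. To our knowledge, the available power guarantees for this group stop at consistency. Salomond (2018) obtains separation rates for other distance-based tests from posterior concentration. That route cannot give the minimax rate here: the Dirichlet posterior has Kolmogorov spread $N^{-1/2}$, and the hardest alternatives are much closer than that.

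In this article we prove that the posterior of the Kolmogorov distance nevertheless yields optimal tests. The information lies in its extreme lower tail. Minus the logarithm of the posterior mass near distance $(Nk)^{-1/2}$ has the detection rate of a chi-square statistic with $k$ cells.

The proof expresses this mass through a random walk confined to a strip, with step directions given by the data. First-order asymptotics for related confinement probabilities are due to Dereich and Lifshits (2005) and Lv and Hong (2021), and Mallein and Miłoś (2015) use log-concavity and monotonicity for a one-sided version. Testing requires more precision, because a shift of order $\sqrt k$ must be identified in a logarithm of order $k$. We obtain it from an exact monotonicity property of the interaction between two observations. The argument uses total positivity, in the tradition of Efron (1965) and Karlin (1968).

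Section 2 defines the index and the test. Section 3 states the optimality results, and Section 4 compares them with the power of fixed weights and of rank tests. Section 5 treats multivariate data, and Section 6 concludes. The proofs are collected in Appendix A.

## 2 The WIKS index at resolution $k$

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples on $\mathbb R$, and put $N=n+m$, $p=n/N$ and $q=m/N$. The populations $P_1,P_2$ receive independent $DP(K,G)$ priors. The base distribution $G$ is arbitrary, and $K=0$ stands for the Bayesian bootstrap. Write $\mathbb P^{x,y}$ and $\mathbb E^{x,y}$ for posterior probability and expectation, and $d$ for the Kolmogorov distance. The index of Ceregatti et al. with cumulative weight $W$ is $\mathbb E^{x,y}[W(d(P_1,P_2))]$.

**Definition 1.** For $1\le k\le N$, let $L=\sqrt{N/k}$ and $\Gamma\sim\mathrm{Gamma}(N+2K-1,1)$. The index at resolution $k$ is
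$$\mathrm{WIKS}_k=\mathbb E^{x,y}\big[W_k(d(P_1,P_2))\big],\qquad W_k(\varepsilon)=\mathbb P(L/\Gamma\le\varepsilon).$$

The weight is an inverse gamma density concentrated near $L/N=(Nk)^{-1/2}$. Truncating it to $[0,1]$ only multiplies the index by a constant.

### Decision procedure

Rejecting $H_0:P_1=P_2$ for large values of the index is a Bayes rule (Ceregatti et al., Theorem 3). We choose the threshold by permutation. Let $\pi_k$ be the proportion of relabellings of the pooled sample whose index is at least the observed one. For unknown smoothness, use
$$\pi_*=|\mathcal K|\min_{k\in\mathcal K}\pi_k,\qquad \mathcal K=\{1,2,4,\dots\}\cap[1,N].$$
Rejecting when $\pi_k\le\alpha$, or when $\pi_*\le\alpha$, has level at most $\alpha$ for all sample sizes and all null distributions.

## 3 Asymptotic properties

We make the following assumptions throughout.

**Assumption 1.** $K\ge0$ is fixed, and $\min(p,q)\ge\kappa$ for a fixed $\kappa>0$.

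**Assumption 2.** The distributions $Q_1,Q_2$ that generate the samples have no atoms.

Put $H=pQ_1+qQ_2$, $h=d(Q_1-Q_2)/dH$ and $\|h\|^2=\int h^2\,dH$. Given a partition of $\mathbb R$ into intervals $I_j$, let $\bar h$ be the step function whose value $\bar h_j$ on $I_j$ is the $H$-average of $h$ there.

**Definition 2.** The function $h$ is *$(k,\epsilon)$-resolved* if some such partition has $H(I_j)\ge1/(\epsilon k)$ for all $j$ and $\|h-\bar h\|\le\epsilon\|h\|$.

**Theorem 1 (Power of the index).** *Fix $\delta,\beta\in(0,1)$. There are positive constants $\epsilon_0,A,N_0$, depending only on $\kappa,K,\delta,\beta$, with the following property. Let $N\ge N_0$, $N^\delta\le k\le N^{1-\delta}$ and $1/N\le\alpha\le1/2$. Suppose that $h$ is $(k,\epsilon_0)$-resolved and that either*

*(a) $N\|h\|^2\ge Ak$, or*

*(b) $N\|h\|^2\ge A\sqrt{k\log(2/\alpha)}$ and $\|h\|_\infty\le\min\{\sqrt k\,\|h\|,(\log N)^{-4}\}$.*

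*Then $\mathbb P(\pi_k\le\alpha)\ge1-\beta$.*

For $R>1$, let $\mathcal F(s,R)$ be the set of densities on $[0,1]$ that are at least $1/R$ and have Hölder-$s$ norm at most $R$. Fix $\alpha\le1/2$. A test *attains the rate $\rho_N$* if, for each $\beta$, there is an $A'$ such that for large $N$ its power is at least $1-\beta$ against all $f_1,f_2\in\mathcal F(s,R)$ with $\|f_1-f_2\|_2\ge A'\rho_N$.

**Corollary 1 (Minimax optimality and adaptation).** *Let $s>1/4$. With $k=N^{2/(4s+1)}$, the test $\pi_k\le\alpha$ attains the rate $N^{-2s/(4s+1)}$. The test $\pi_*\le\alpha$ attains the rate*
$$\big(\sqrt{\log\log N}/N\big)^{2s/(4s+1)}$$
*for every $s>1/4$ and $R>1$.*

No test improves on the first rate, and the iterated logarithm is the unavoidable cost of adaptation (Ingster, 1987, 2000; see also Kim, 2026). For $s\ge1/2$, the weight can even be a point mass, which gives the type of index proposed by Swartz (1999).

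**Corollary 2 (A single posterior probability).** *Let $s\ge1/2$. The permutation test that rejects for small values of*
$$\mathbb P^{x,y}\big(d(P_1,P_2)\le N^{-1/2-1/(4s+1)}\big)$$
*attains the rate $N^{-2s/(4s+1)}$.*

The next result concerns fixed alternatives and needs no smoothness.

**Theorem 2 (Bahadur optimality).** *Let $K>0$, $p\to p_0$ and $N^\delta\le k\le N^{1-\delta}$. Fix $Q_1,Q_2$ with $\mathrm{KL}(Q_i\|G)<\infty$, and put $\bar Q=p_0Q_1+(1-p_0)Q_2$. Then, in probability,*
$$-N^{-1}\log\pi_k\longrightarrow\mathcal I:=p_0\mathrm{KL}(Q_1\|\bar Q)+(1-p_0)\mathrm{KL}(Q_2\|\bar Q).$$
*The same holds for $\pi_*$.*

No valid $p$-value has a larger exponent (Raghavachari, 1970). Ramdas (2026) gives a betting test that is Bahadur efficient. Here one posterior index is both Bahadur optimal and minimax optimal.

## 4 Power comparisons

The next theorem covers the uniform and $\mathrm{Beta}(1,4)$ weights used by Ceregatti et al.

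**Theorem 3 (Fixed weights).** *Let $W$ be fixed, with a bounded density $w$ that is continuous and positive at zero. If $\sqrt N\,d(Q_1,Q_2)\to0$, the power of the level-$\alpha$ permutation WIKS test tends to $\alpha$.*

For example, take $f_1=1$ and $f_2=1+\rho\cos(2\pi jx)$, with $j=\lfloor c\rho^{-1/s}\rfloor$ and $c$ small. The Kolmogorov distance has order $\rho^{1+1/s}$. A fixed weight therefore has trivial power when $\rho=o(N^{-s/(2s+2)})$. For Lipschitz densities it can do no better than $N^{-1/4}$, whereas Corollary 1 gives $N^{-7/10+3/10}=N^{-2/5}$.

The null limit found in the proof is strictly larger than the Kolmogorov–Smirnov limit. We therefore do not use the calibration in Corollary 1 of the arXiv version of Ceregatti et al.

For $K=0$ the index is a rank statistic. The threshold $1/4$ cannot be lowered for any such statistic.

**Theorem 4 (Rank tests).** *Let $s<1/4$, $n=m$ and $\rho_N=o(N^{-3s/(4s+2)})$. Every level-$\alpha$ rank test has power at most $\alpha+o(1)$ against some $f_1,f_2\in\mathcal F(s,R)$ with $\|f_1-f_2\|_2\ge\rho_N$.*

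Since $3s/(4s+2)<2s/(4s+1)$ for $s<1/4$, no rank test is minimax in that range. Diakonikolas et al. (2015) prove related lower bounds for order-based tests over other classes.

## 5 Multivariate two-sample testing

Let $\psi:[0,1]^D\to[0,1]$ interleave the binary digits of the coordinates. Define the index using the metric $d(P_1\circ\psi^{-1},P_2\circ\psi^{-1})$, and define $\mathcal F(s,R)$ on the cube as before.

**Corollary 3.** *Let $s>D/4$. With $k=N^{2D/(4s+D)}$, the test $\pi_k\le\alpha$ attains the minimax rate $N^{-2s/(4s+D)}$. The test $\pi_*\le\alpha$ attains the rate $(\sqrt{\log\log N}/N)^{2s/(4s+D)}$.*

## 6 Conclusions

The weight function of WIKS plays the role of a bandwidth. Placed in the far lower tail of the posterior, it makes the index minimax and Bahadur optimal, although the prior charges only discrete distributions and the metric ignores smoothness.

The power results are asymptotic, and we have not studied small samples. Plain posterior simulation is unsuitable for such small probabilities. For $K=0$, formula (2) below gives the index through $N$ one-dimensional convolutions. Our multivariate result uses an ordering of the cube, and its analogue for the Kolmogorov distance over orthants remains open.

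## Appendix A: Proofs

Throughout, $N$ is large, $N^\delta\le k\le N^{1-\delta}$ and $\eta=(\log N)^{-3}$. Both $k$ and $L$ then exceed every power of $\log N$. In the lemmas, constants depend only on $\kappa,K,\delta$. We repeatedly use Prékopa's theorem that marginals of log-concave functions are log-concave.

### A.1 A random walk in a strip

Let $\gamma_1,\gamma_2$ be independent gamma processes with shape measures $KG+\sum\delta_{X_i}$ and $KG+\sum\delta_{Y_j}$. Their normalizations have the posterior law and are independent of their total masses. Put
$$S(x)=\gamma_1(-\infty,x]/p-\gamma_2(-\infty,x]/q.$$
Let $Z_K$ be the density at zero of $S(\infty)$ on the event $\{\sup|S|\le L\}$.

If both rescaled total masses equal $r$, then $\sup|S|=r\,d(P_1,P_2)$. The product of their densities at $r$ is proportional to $r^{N+2K-2}e^{-r}$. Hence
$$Z_K=c_N(1-\mathrm{WIKS}_k),\tag{1}$$
where $c_N\le1$ depends only on $n,m,K$. The test rejects for large values of $T_K=-\log Z_K$.

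**Lemma 1.** *For every finite interval partition and $0<t<1$,*
$$T_K\ge\sum_i\log(1+tq\bar h(X_i))+\sum_i\log(1-tp\bar h(Y_i))-L\sum_j|\bar h_j|+2K\log(1-t).$$

*Proof.* Put $\lambda=tpq\bar h$. On the strip, $|\int\lambda\,dS|\le L\sum|\bar h_j|$. Tilt the law of $S$ by $e^{-\int\lambda dS}$. Then $S(\infty)$ has an independent exponential summand of rate $p(1+tq\bar h(X_1))\le1$, so its density is at most one. Thus $Z_K\le e^{L\sum|\bar h_j|}\,\mathbb Ee^{-\int\lambda dS}$. The Laplace transform of the gamma process gives the claim, because $1+tq\bar h$ and $1-tp\bar h$ are at least $1-t$. ∎

Order the pooled sample and write $+$ for an $X$ and $-$ for a $Y$. This produces a *word*. Put $\xi_+=1/p$ and $\xi_-=-1/q$. Let $g_\sigma$ be the density of $\xi_\sigma E$, where $E$ is standard exponential. For any word $\omega=(\sigma_1,\dots,\sigma_M)$ containing both signs, define
$$Z(\omega)=\int_{[-L,L]^{M-1}}\prod_{i=1}^Mg_{\sigma_i}(s_i-s_{i-1})\,ds,\qquad s_0=s_M=0,\tag{2}$$
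and $T=-\log Z$. For $K=0$, this is $T_K$. Set $T=0$ on words with only one sign. The parameters $p,q,L$ stay fixed when a word is edited.

Reversing a word leaves $Z$ unchanged. For $M\le4N$,
$$0\le T\le CN\log N.\tag{3}$$
For the upper bound, put one positive step in $[1,2]$, let one negative step close the path, and make every other step smaller than $1/(4M)$.

Write $\xi_i=\xi_{\sigma_i}$ and $s_i-s_{i-1}=\xi_iE_i$. Let $\nu$ be the law given by the normalized integrand of (2), and let $\mu_i=\mathbb E_\nu E_i$. A superscript $x$, as in $Z^x$ and $\mu_i^x$, means that $s_0=x$.

### A.2 The interaction between two observations

Number the gaps of $\omega$ by $0,\dots,M$. Let $\omega^{\sigma a}$ be the word with $\sigma$ inserted in gap $a$. For $a\le a'$, define
$$J^{\sigma\tau}(a,a')=\sigma\tau\big[T(\omega^{\sigma a,\tau a'})-T(\omega^{\sigma a})-T(\omega^{\tau a'})+T(\omega)\big],$$
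where $\sigma$ precedes $\tau$ if $a=a'$.

Let $\mathsf A_\sigma$ denote convolution with $g_\sigma$ followed by restriction to $[-L,L]$. The *forward function* at gap $a$ is $\mathsf f=\mathsf A_{\sigma_a}\cdots\mathsf A_{\sigma_1}\delta_0$. The *backward function* $\mathsf b$ is built from the other end with the adjoint operators. Both are log-concave, and $Z=\int\mathsf f\,\mathsf b$.

**Lemma 2.** *(a) $J^{\sigma\tau}(a,a')$ is nonnegative, nondecreasing in $a$ and nonincreasing in $a'$.*

*(b) For $-L<x<x'<L$, the quantity*
$$\Delta_\sigma(a)=\sigma\log\frac{Z^x(\omega^{\sigma a})\,Z^{x'}(\omega)}{Z^x(\omega)\,Z^{x'}(\omega^{\sigma a})}$$
*is nonnegative and nonincreasing in $a$.*

*Proof.* Replace the endpoint masses by narrow truncated Gaussians, so that all functions are positive on $(-L,L)$. We may pass to the limit afterwards, since (2) is bounded, positive and log-concave in $(s_0,s_M)\in(-L,L)^2$, and hence continuous there.

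Write $\mathsf f\preceq\mathsf f'$ if $\mathsf f'/\mathsf f$ is nondecreasing. Because $g_\sigma$ is log-concave, the kernel $g_\sigma(y-x)$ is totally positive of order two, so $\mathsf A_\sigma$ preserves $\preceq$ (Karlin, 1968). For log-concave $\mathsf f$, we claim that
$$\mathsf A_-\mathsf f\preceq\mathsf f\preceq\mathsf A_+\mathsf f,\qquad \mathsf A_-\mathsf A_+\mathsf f\preceq\mathsf A_+\mathsf A_-\mathsf f.\tag{4}$$
The first part follows from the monotonicity of $\mathsf f(y-x)/\mathsf f(y)$ in $y$.

For the second part, let $v=\mathsf f*g_+*g_-$. Removing the paths that leave the strip at the intermediate step gives, on $[-L,L]$,
$$\mathsf A_-\mathsf A_+\mathsf f=v-c_1e^{qy},\qquad\mathsf A_+\mathsf A_-\mathsf f=v-c_2e^{-py},\qquad c_1,c_2\ge0.$$
Since $v$ is a convolution with $g_-$, the function $ve^{-qy}$ is nonincreasing. Likewise $ve^{py}$ is nondecreasing. So $v$ lies between the two functions in the order $\preceq$, which proves (4).

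Let $\mathsf f^{\sigma a}$ be the forward function at gap $a'$ after inserting $\sigma$ at $a$. Moving the inserted letter one place at a time, (4) gives
$$\mathsf f^{-a'}\preceq\dots\preceq\mathsf f^{-0}\preceq\mathsf f\preceq\mathsf f^{+0}\preceq\dots\preceq\mathsf f^{+a'}.$$
The mirror image of this chain holds for backward functions. At gap $0$, it is statement (b).

Inserting $\tau$ at $a'$ multiplies $\mathsf b$ by a function $r$ for which $\tau r$ is nonincreasing. Therefore
$$\Phi(\mathsf f)=-\tau\log\Big(\int r\,\mathsf f\,\mathsf b\Big/\int\mathsf f\,\mathsf b\Big)$$
is nondecreasing for $\preceq$. As $J^{\sigma\tau}(a,a')=\sigma[\Phi(\mathsf f^{\sigma a})-\Phi(\mathsf f)]$, it is nonnegative and nondecreasing in $a$. Reversing the word gives the monotonicity in $a'$. ∎

### A.3 The effect of one observation and of the prior

**Lemma 3.** *Let $E_1,\dots,E_\ell$ be independent standard exponentials, and let $|t_i|\le1/2$. With probability at least $\frac14\exp(-2\sum t_i^2)$,*
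$$\max_{j\le\ell}\Big|\sum_{i\le j}(\xi_iE_i-\xi_i-t_i)\Big|\le C\sqrt\ell.$$

*Proof.* Give $E_i$ the mean $1+t_i/\xi_i$ instead. The event then has probability at least $1/2$, by Kolmogorov's inequality. The relative entropy of this change is at most $\sum t_i^2$. By data processing, the original probability $P$ satisfies $\frac12\log(1/P)\le\sum t_i^2+\log2$. ∎

Call a word *regular* if its length is in $[N/2,3N]$ and every stretch of $j$ letters has $|\sum\xi_i|\le\eta j+\sqrt L$. Call it *good* if it stays regular under up to three insertions or deletions. Write $\omega\setminus i$ for the deletion of letter $i$, and $\omega^{(i)}$ for the change of its sign.

**Lemma 4.** *The following hold for a good word, and also after one sign change in a good word.*

*(a) One insertion or deletion changes $T$ by $O(\eta)$, and $J^{\sigma\tau}=O(\eta)$. Both $\mu_i$ and $\mathrm{Var}_\nu E_i$ are $1+O(\eta)$. If $i>3L/\eta$, then $\mu_i^x=1+O(\eta)$ for all $|x|<L$.*

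*(b) We have*
$$|T(\omega)-T(\omega\setminus i)|\le C|\mu_i(\omega)-1|+C|\mu_i(\omega^{(i)})-1|,$$
$$T(\omega)-T(\omega^{(i)})\le C|\mu_i(\omega)-1|.$$

*(c) $\sum_i(\mu_i-1)^2\le C(T+1)$.*

*Proof.* Fix a gap $a$ of a regular word, and put $\chi(y)=\int\mathsf f(z)\mathsf b(z+y)\,dz$. We first prove that
$$\chi(y)\le\chi(0)e^{C\eta|y|}\ \text{ for all }y,\qquad\chi(y)\ge\chi(0)e^{-C\eta|y|}\ \text{ for }|y|\le L/4.\tag{5}$$

Along a stretch of at most $2L/\eta$ letters, the free walk follows any line of slope at most $3\eta$ with probability at least $e^{-C\eta L}$, up to an error $C\sqrt{L/\eta}=o(\eta L)$. To see this, cut the stretch into blocks of $\lceil\sqrt L/\eta\rceil$ letters. In Lemma 3, let $t_i$ be the slope minus the block average of $\xi$, omitting the subtraction on an incomplete block. Regularity gives $|t_i|\le5\eta$.

Suppose that $a\ge2L/\eta$. Choose a minus letter between $L/\eta$ and $2L/\eta$ places before gap $a$. Start a walk at $L$ just before this letter. Let its first step have size in $[\eta L,2\eta L]$, and let it then follow a line to $-3L/4$. With probability at least $e^{-C\eta L}$, it stays in the strip and ends in $[-L,-L/2]$.

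By total positivity, lowering the starting point can only increase the probability of ending there, conditionally on staying in the strip. So $[-L,-L/2]$ carries a fraction at least $e^{-C\eta L}$ of the mass of $\mathsf f$. The same is true of $[L/2,L]$.

By log-concavity, the minimum $f_*$ of $\mathsf f$ on $[-L/2,L/2]$ is at least $e^{-C\eta L}\|\mathsf f\|_1$. Log-concavity between the mode and a point of that interval at distance at least one also gives $\|\mathsf f\|_1\ge\frac12\sqrt{f_*\|\mathsf f\|_\infty}$. Hence $f_*\ge e^{-C\eta L}\|\mathsf f\|_\infty$. This holds for every starting point $s_0$.

If $a<2L/\eta$ and $s_0=0$, following the horizontal line shows that $[-L/4,L/4]$ still carries a fraction at least $e^{-C\eta L}$ of the mass. The same statements hold for $\mathsf b$, and at least one side of the gap is long. Thus $\chi\ge e^{-C\eta L}\sup\chi$ on $[-L/4,L/4]$. Concavity of $\log\chi$ gives (5).

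Inserting $\sigma$ multiplies $Z$ by
$$z_\sigma=\int_0^\infty e^{-y}\chi(\xi_\sigma y)\,dy\big/\chi(0),$$
and the new exponential variable has density proportional to the integrand. So (5) implies (a).

Let $\mu_\sigma$ be the mean of this density. It is log-concave with value $1/z_\sigma$ at zero. Its hazard rate is therefore at least $1/z_\sigma$, and $\mu_\sigma\le z_\sigma$. Also $\chi(y)\le\chi(0)e^{by}$ for some $b=O(\eta)$. This gives $1/z_\sigma\ge1-b\xi_\sigma$, and hence $p/z_++q/z_-\ge1$. Together these inequalities yield
$$-C|\mu_\sigma-1|\le\log z_\sigma\le C|\mu_{-\sigma}-1|.$$
Applied to $\omega\setminus i$, this proves (b).

Finally, $\mathbb E_\nu\exp\sum(1-1/\mu_i)E_i\le2Z^{-1}\prod\mu_i$, because the tilted step densities are at most $2$. Jensen's inequality gives $\sum(\mu_i-1-\log\mu_i)\le T+\log2$, which proves (c). ∎

**Lemma 5.** *If the word of the sample is good, then $|T_K-T|\le C\log N$, wherever the observations lie.*

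*Proof.* Write $S$ as the sum of its exponential jumps at the data and an independent prior part $S_0$. The total variation $v$ of $S_0$ is at most $1/\kappa$ times a $\mathrm{Gamma}(2K,1)$ variable.

Let $\tilde Z(x)$ be (2) with factors $g_{\sigma_i}(s_i-s_{i-1}-x_i)$. It is log-concave on $\mathbb R^N$. By (5), $\tilde Z(\pm e_i)=(1+O(\eta))Z$ for each coordinate vector $e_i$. A supergradient of $\log\tilde Z$ at zero therefore has coordinates $O(\eta)$, so $\tilde Z(x)\le Ze^{C\eta\|x\|_1}$. Keeping only the constraints at the first $N-1$ ordered observations gives
$$Z_K\le Z\,\mathbb Ee^{C\eta v}\le2Z.$$

For the converse, condition on $S_0$, and let $z(t)$ be the conditional value of $Z_K$ with $tS_0$ in place of $S_0$. The function $z$ is log-concave, with $z(0)=Z$. The construction for (3) gives $z(1/(4v))\ge N^{-CN}$. Hence $z(1)\ge Z/2$ on $\{v\le N^{-2}\}$, an event of probability at least $N^{-C}$. ∎

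### A.4 Fluctuations

In this subsection and the next, $\|h\|_\infty\le\eta/2$. Only the word matters, so we take $H$ uniform on $[0,1]$. The two densities are then $1+qh$ and $1-ph$.

For $0\le t\le1$, the *mixed model* has $N$ independent uniform points, and a point at $u$ is labelled $+$ with probability $p(1+tqh(u))$. Let $\phi(t)$ be the mean of $T$ in this model. Conditioning on $n$ plus signs gives the null model at $t=0$ and the true model at $t=1$.

Given the positions, the $\xi_i$ are independent, with means at most $\eta/2$ in absolute value. By Hoeffding's inequality, a word of any length in $[N-2,2N]$ is good except with probability
$$CN^2e^{-c\eta\sqrt L}.\tag{6}$$
Such a bound persists after conditioning on $j$ plus signs out of $N$, for $|j-n|\le2\sqrt N\log N$, since that event has probability at least $e^{-C\log^2N}$. By (3), events of probability $N^{-\omega(1)}$ are negligible in the expectations below.

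**Lemma 6.** $\phi(0)\le Ck$.

*Proof.* Cut the word into $O(k)$ blocks of length $\ell\in[c_0L^2,2c_0L^2]$, with $c_0$ so small that the error in Lemma 3 is at most $L/8$. For each block, let $V$ be the least number of nearly equal parts for which all partial sums of $\xi$ within each part are at most $L/8$ in absolute value. Hoeffding's maximal inequality gives $\mathbb P(V>j)\le2je^{-cj}$. We may thus assume that $V\le\sqrt L$ in every block.

Given $|x|\le L/2$ and $|y|\le L/4$, apply Lemma 3 with $t_i$ equal to $(y-x)/\ell$ minus the average of $\xi$ on the current part. Then $|t_i|\le CV/L$. With probability at least $e^{-CV^2}$, the walk from $x$ stays in the strip and ends within $L/8$ of $y$.

Chain the blocks. The final forward function has mass at least $\exp(-C\sum V^2)$ on each of $\pm[L/8,3L/8]$. Log-concavity gives $T\le C\sum V^2+\log L$. Now take expectations. ∎

**Lemma 7.** *(a) In the true model, $\mathbb E(T-\phi(1))^2\le C(\phi(1)+1)$.*

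*(b) In the null model, $\mathbb P(T>\phi(0)+C\sqrt{kr})\le e^{-r}$ for $2\le r\le3\log N$.*

*Proof.* (a) Let $\bar T(j)$ be the mean of $T+1$ given $j$ plus signs, at $t=1$, for $|j-n|\le\sqrt N\log N$. By Lemma 4(a), $|\bar T(j\pm1)-\bar T(j)|\le1$.

Changing the label of one observation produces a law at most twice the law with $j\pm1$ plus signs. Lemma 4(b,c) and exchangeability within each sample then show that deleting a given observation changes $T$ by at most $C\bar T(j)/N$ in mean square.

The Efron–Stein inequality now gives $\mathrm{Var}(T)\le C\bar T(n)$. The same deletion bound gives $|\bar T(j+1)-\bar T(j)|\le C\sqrt{\bar T(j)/N}$, so $\sqrt{\bar T}$ is $C/\sqrt N$-Lipschitz. Averaging over the binomial law of $j$ yields $|\phi(1)+1-\bar T(n)|\le C\sqrt{\bar T(n)}$, and (a) follows.

(b) The null word is uniform among words with $n$ plus signs. Let $\omega_{ij}$ denote a transposition of two letters. Under Assumption 1, the inequality of Lee and Yau (1998) reads
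$$\mathrm{Ent}(f^2)\le\frac CN\sum_{i<j}\mathbb E\big(f(\omega)-f(\omega_{ij})\big)^2.$$
A nontrivial transposition consists of two sign changes. So Lemma 4 gives, on good words,
$$\mathcal V:=\frac1N\sum_{i<j}\big(T(\omega)-T(\omega_{ij})\big)_+^2\le C(T+1).$$

Following Aida and Stroock (1994), take $f=U^{r/2}$ with $U=(T-\mathbb ET)_+$. Symmetry and convexity give $\mathrm{Ent}(U^r)\le Cr^2\mathbb E[U^{r-2}\mathcal V]$. By Hölder's inequality, $\frac d{dr}\|U\|_r^2\le C\|\mathcal V\|_{r/2}$.

By (a) with $h=0$ and Lemma 6, both $\|U\|_2$ and $|\mathbb ET-\phi(0)|$ are at most $C\sqrt k$. By (6), $\|\mathcal V\|_{r/2}\le C(k+\|U\|_r)$. Integrating in $r$ gives $\|U\|_r\le C\sqrt{kr}$, and Markov's inequality concludes the proof. ∎

### A.5 The shift of the mean

**Lemma 8.** *If $h$ is $(k,\epsilon)$-resolved, then, uniformly in $0\le t\le1$,*
$$\phi''(t)\ge(1-C\epsilon-o(1))\,Npq\|h\|^2.$$

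*Proof.* Consider $N-2$ points from the mixed model. For $u<v$, let $J(u,v)=J(v,u)$ be $\sum_{\sigma,\tau}J^{\sigma\tau}$, evaluated at the gaps containing $u$ and $v$. The law of one point is affine in $t$, so
$$\phi''(t)=N(N-1)p^2q^2\,\mathbb E\iint h(u)h(v)J(u,v)\,du\,dv.\tag{7}$$

Divide $[0,1]$ into equal cells of length $\ell/N$, with $\ell\sim\log^2N$. Outside a negligible event, the word is good and every cell holds $(1+o(1))\ell/|\xi_\sigma|$ letters of each sign $\sigma$. We work on this event.

*Step 1: interactions as covariances.* Duplicating letter $i$ adds no effective constraint, and $g_\sigma*g_\sigma(y)=(y/\xi_\sigma)g_\sigma(y)$. Duplication therefore multiplies $Z$ by $\mu_i$. Duplicating both $i$ and $j$ multiplies it by $\mathbb E_\nu E_iE_j$.

Put $c_{ij}=-\mathrm{Cov}_\nu(\xi_iE_i,\xi_jE_j)$ for $i\ne j$. At gaps adjacent to $i<j$, Lemma 4(a) gives
$$J^{\sigma_i\sigma_j}=-\sigma_i\sigma_j\log\frac{\mathbb E_\nu E_iE_j}{\mu_i\mu_j}=(1+O(\eta))\frac{c_{ij}}{|\xi_i\xi_j|}.\tag{8}$$
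In particular, $0\le c_{ij}\le C\eta$. Under $\nu$, the walk ends at zero and stays in the strip. Hence
$$\sum_{j\ne i}c_{ij}=(1+O(\eta))\xi_i^2,\qquad\sum_{i\le a<j}c_{ij}=\mathrm{Var}_\nu(s_a)\le L^2.\tag{9}$$

*Step 2: transfer to arbitrary gaps.* Let $C_{r,r'}$ be the sum of $c_{ij}$ over $i$ in cell $r$ and $j$ in cell $r'$, taken to be zero if an index is out of range. Let $u,v$ lie in cells $r$ and $r'\ge r+3$. By Lemma 2(a), $J^{\sigma\tau}$ at $(u,v)$ lies between the values (8) for letters of signs $\sigma,\tau$ in the outer neighbouring cells and in the inner neighbouring cells. Averaging over these letters and summing over signs gives
$$(1-o(1))C_{r-1,r'+1}\le\ell^2J(u,v)\le(1+o(1))C_{r+1,r'-1}.$$
For nearer cells, $J=O(\eta)$, and $\eta\ell\to0$. We deduce that, for all $u$, all $x$ and all intervals $I$,
$$N\int J(u,v)\,dv\le C,\tag{10}$$
$$N^2\iint_{u<x<v}J\le CL^2,\tag{11}$$
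$$N^2\iint_{I\times I}J\ge(1-o(1))\frac{N|I|}{pq}-CL^2.\tag{12}$$

Indeed, (10) follows from the first part of (9). For (11), pairs with an endpoint within three cells of $x$ contribute $O(\ell)$ by (10), and the other pairs are bounded by the second part of (9).

For (12), consider the letters in the cells contained in $I$. Their row sums in (9) total $(1+o(1))N|I|/(pq)-O(\ell)$. Pairs that leave these cells remove at most $2L^2$. Pairs fewer than five cells apart remove $O(\eta\ell N|I|)$.

*Step 3: the quadratic form.* Use $J\ge0$, the inequality $2\bar h_j\bar h_{j'}\ge-\bar h_j^2-\bar h_{j'}^2$, and (11)–(12). Since $L^2\le\epsilon N|I_j|$,
$$N^2\iint\bar h\,\bar h\,J\ge\sum_j\bar h_j^2\Big[(1-o(1))\frac{N|I_j|}{pq}-CL^2\Big]\ge(1-C\epsilon-o(1))\frac{N\|\bar h\|^2}{pq}.$$
By (10), the kernel $NJ$ has operator norm at most $C$ on $L^2$. Replacing $\bar h$ by $h$ thus costs at most $C\epsilon N\|h\|^2$. Now substitute in (7). ∎

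**Lemma 9.** $|\phi'(0)|\le CL\|h\|_\infty\log N$.

*Proof.* Let $\zeta(a,b)=\mathbb E[T(\omega^{+a})-T(\omega^{-a})]$, where $\omega$ has $a+b$ independent letters, each a plus with probability $p$. With $U_{(1)},\dots,U_{(N)}$ the uniform order statistics,
$$\phi'(0)=pq\sum_{a=0}^{N-1}\zeta(a,N-1-a)\,\mathbb Eh(U_{(a+1)}).\tag{13}$$

Let $\omega$ be good, and let $x<x'$. By duplication, $\Delta_{\sigma_i}(i)=\sigma_i\log(\mu_i^x/\mu_i^{x'})$. So Lemma 2(b) shows that every term in the identity
$$\sum_i\xi_i(\mu_i^x-\mu_i^{x'})=x'-x$$
is nonnegative. The sum is at most $2L$.

Suppose that $a\ge6L/\eta$. At least $ca$ letters $i\in(a/2,a]$ have sign $\sigma$. By Lemmas 2(b) and 4(a), each of them contributes at least $c\Delta_\sigma(a)$. Thus $\Delta_\sigma(a)\le CL/a$.

Prefixing letters to $\omega$ replaces $Z(\omega^{\sigma a})/Z(\omega)$ by an average over $x$ of $Z^x(\omega^{\sigma a})/Z^x(\omega)$. It follows that
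$$|\zeta(a,b)-\zeta(N,b)|\le CL/(a+1)\qquad(a,b\le N,\ a+b\ge N-1).$$
For $a<6L/\eta$, this bound holds because both terms are $O(\eta)$.

By reversal, $\zeta$ is symmetric. Hence $|\zeta(a,b)-\zeta(N,N)|\le CL/(a+1)+CL/(b+1)$. Since $\sum_a\mathbb Eh(U_{(a+1)})=N\int h=0$, we may subtract $\zeta(N,N)$ in (13). Summing over $a$ proves the lemma. ∎

### A.6 Proofs of the main results

*Proof of Theorem 1.* Given the pooled sample, a random relabelling has the null word distribution. By Lemmas 5 and 7(b) and by (6), $\pi_k\le\alpha$ whenever
$$T_K>\phi(0)+C\sqrt{k\log(2/\alpha)}.\tag{14}$$

In case (a), apply Lemma 1 with $t=1/2$. For $x\ge-1$,
$$(1+x)\log(1+x/2)\ge\frac x2+\frac{x^2}{2(2+x)}.$$
The two sums in Lemma 1 therefore have total mean at least $cN\|\bar h\|^2$, and their variance is at most $CN\|\bar h\|^2$. Also $L\sum|\bar h_j|\le\sqrt{Nk}\,\|\bar h\|$. For large $A$, Chebyshev's inequality gives $T_K\ge cN\|h\|^2\ge cAk$ with probability at least $1-\beta$. By Lemma 6, this implies (14).

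In case (b), take $\epsilon_0$ small. Taylor's formula and Lemmas 8 and 9 give
$$\Theta:=\phi(1)-\phi(0)\ge cN\|h\|^2-C\sqrt N\|h\|\log N\ge c'N\|h\|^2.$$
By Lemmas 5, 6 and 7(a), with probability at least $1-\beta$,
$$T_K\ge\phi(0)+\Theta-C_\beta\sqrt{k+\Theta}.$$
For large $A$, this again implies (14). ∎

*Proof of Corollaries 1 and 3.* The map $\psi$ sends Dirichlet processes to Dirichlet processes and, up to null sets, dyadic cubes to intervals. Put $\Lambda=1$ for $\pi_k$ and $\Lambda=\log\log N$ for $\pi_*$. Let $\rho_N=(\sqrt\Lambda/N)^{2s/(4s+D)}$, and take $k\asymp\rho_N^{-D/s}$. Then $N\rho_N^2\asymp\sqrt{k\Lambda}$. Since $s>D/4$, this $k$ is in the range of Theorem 1 for some $\delta>0$.

The function $h=(f_1-f_2)/(pf_1+qf_2)$ has bounded Hölder norm, and $\|h\|\asymp\|f_1-f_2\|_2$. Approximate $h$ by Taylor polynomials on cubes of side $r\asymp\|h\|^{1/s}$. Equivalence of norms on polynomials gives
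$$\|h\|_\infty\le C\|h\|^{2s/(2s+D)}$$
after taking the side $\|h\|^{2/(2s+D)}$ instead, and gives $\|\nabla h\|_2\le C\|h\|/r$ with side $r$ when $s>1$.

Choose dyadic cubes of side $\ell\asymp k^{-1/D}$ and $H$-mass at least $1/(\epsilon_0k)$. The Hölder bound for $s\le1$, or Poincaré's inequality for $s>1$, gives
$$\|h-\bar h\|\le C(\ell/r)^{\min(s,1)}\|h\|.$$
If $\|f_1-f_2\|_2\ge A'\rho_N$, then $\ell/r\le CA'^{-1/s}$. So $h$ is $(k,\epsilon_0)$-resolved for large $A'$.

Moreover, $\|h\|_\infty/\|h\|\le Ck^{s/(2s+D)}=o(\sqrt k)$. If case (a) of Theorem 1 fails, then $\|h\|_\infty$ is polynomially small, and case (b) applies. For $\pi_*$, use the level $\alpha/|\mathcal K|$. ∎

*Proof of Corollary 2.* Here $k=N^{2/(4s+1)}\le N^{2/3}$. Display the dependence on the strip width, and put $\Pi(L)=c_N\mathbb P^{x,y}(d\le L/N)$. By (1), $Z_K(L)=\mathbb E\,\Pi(LN/\Gamma)$, so $\Pi(L)\le3Z_K(L)$. The lower bounds on $T_K$ under the alternative thus carry over to $-\log\Pi(L)$. It remains to prove that $-\log\Pi(L)\le T(L)+C\sqrt k$ with permutation probability $1-o(1)$.

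With that probability, the word is good for every width in $[L/2,2L]$, and $T(L/4)\le Ck$. Since $T$ is nonnegative, nonincreasing and convex in the width, it is $Ck/L$-Lipschitz on $[L/2,2L]$.

Put $x=C_1/\sqrt k$, $L'=(1-x)L$ and $V=1-\Gamma/N$. The bound $Z_K\le2Z$ from Lemma 5 gives
$$Z_K(L')\le\Pi(L)+6Z(L')\,\mathbb E[e^{CkV};V>x]+\mathbb P(V>1/2).$$
We have $\mathbb P(V>y)\le Ce^{-cNy^2}$ and $x\ge C_1k/N$. For large $C_1$, the last two terms are therefore at most $Z(L')e^{-cL^2}$. By Lemma 5, this is at most $Z_K(L')/2$. Thus $\Pi(L)\ge Z_K(L')/2\ge Z(L)e^{-C\sqrt k}$. ∎

*Proof of Theorem 2.* Apply Lemma 1 to a fixed partition and use the law of large numbers. Then let $t\uparrow1$ and refine the partition. This gives $T_K\ge N(\mathcal I-o_P(1))$.

Next, cut $\mathbb R$ at pooled order statistics into $M=O(N/L)$ intervals $I_j$, containing $b_j\in[L/8,L/4]$ observations each. Put $a_j=KG(I_j)$. Consider a labelling with $n_j$ plus signs in $I_j$. On $[b_j-1,b_j+1]$, the gamma density of $\gamma_1(I_j)/p$ is at least
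$$a_jN^{-C}e^{-pb_j}(pb_j)^{n_j}/n_j!,$$
and similarly for $\gamma_2(I_j)/q$.

Restrict all but one of these $2M$ masses to $[b_j,b_j+1/N]$, and let the last one enforce $S(\infty)=0$. The walk then stays in the strip. Hence
$$Z_K\ge N^{-CM}\prod_ja_j^2\binom{b_j}{n_j}p^{n_j}q^{b_j-n_j}.$$
The permutation probability of the vector $(n_j)$ is at most $N+1$ times the product of these binomial probabilities. There are at most $N^M$ such vectors. Summing over those that admit a labelling at least as extreme as the observed one gives
$$\pi_k\le e^{-T_K}N^{CM}\prod_ja_j^{-2}.$$

With probability tending to one, $H(I_j)\ge L/(16N)$ for all $j$. By data processing,
$$\sum_jH(I_j)\log_+\frac{H(I_j)}{G(I_j)}\le\mathrm{KL}(H\|G)+1=O(1).$$
So $\sum\log(1/a_j)=O(M\log N)=o(N)$, and $-\log\pi_k\ge N(\mathcal I-o_P(1))$. The same bound follows for $\pi_*$.

Conversely, the log-likelihood ratio against the null $(\bar Q,\bar Q)$ is $N(\mathcal I+o_P(1))$. A change of measure then gives $\mathbb P(\pi\le e^{-N(\mathcal I+\epsilon)})\to0$ for every valid $p$-value $\pi$ and every $\epsilon>0$. ∎

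*Proof of Theorem 3.* The prior part of each posterior has expected mass $O(1/N)$, and $W$ is Lipschitz. Setting $K=0$ therefore changes the index by $O(1/N)$ for every labelling. We may then take $H$ uniform.

Each posterior distribution function is the empirical one composed with an independent uniform quantile process. Donsker's theorems, together with the bounded second moments of the scaled suprema, give
$$\sqrt{Npq}\;\mathrm{WIKS}\Rightarrow w(0)\Psi(B),\qquad\Psi(y)=\mathbb E\|y+B'\|_\infty,$$
where $B,B'$ are independent Brownian bridges. This holds both under the stated alternatives and under the permutation law.

The function $\Psi$ is convex and even. It has a unique minimum at zero, because $\|B'+y\|_\infty+\|B'-y\|_\infty-2\|B'\|_\infty$ is nonnegative, and is positive for small $B'$ when $y\ne0$. Thus $\Psi(B)$ has a log-concave distribution function, no atom at its minimum, and unbounded support. Its distribution function is therefore continuous, and strictly increasing on the support. The power tends to $\alpha$. ∎

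*Proof of Theorem 4.* Write $\rho=\rho_N$ and $\vartheta=C_1N\rho^{1/s}$. Then $\vartheta\to0$, because $s<1/4$. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit Poisson process, let $\varphi$ be an independent uniform phase, and put $\varphi_j=\varphi+\Gamma_j/\vartheta$. Draw $2N$ conditionally independent signs with means $\rho\cos\varphi_j$.

Let $a_j=\mathbb E[e^{\mathrm i\varphi_j}\mid\sigma_1,\dots,\sigma_{j-1}]$, so that $a_1=0$. Bayes' formula and $|\mathbb Ee^{\mathrm iE/\vartheta}|\le\vartheta$ give $|a_{j+1}|\le2\vartheta(|a_j|+\rho)$. Hence $|a_j|\le4\vartheta\rho$. By the chain rule, the relative entropy of the signs with respect to fair coin tosses is at most
$$\sum_j\rho^2\,\mathbb E|a_j|^2\le CN^3\rho^{4+2/s}\to0.$$

Retain $n$ plus signs and $n$ minus signs at random, which is possible with probability tending to one. Fair coins then give the null word. Our signs, given $\varphi$ and $\Gamma_{2N+1}$, give the word of two samples with densities proportional to
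$$1\pm\rho\cos(\varphi+\Gamma_{2N+1}x/\vartheta),\qquad0\le x\le1.$$
With probability tending to one, $N\le\Gamma_{2N+1}\le3N$. For large $C_1$, these densities then lie in $\mathcal F(s,R)$ and are at $L^2$ distance at least $\rho$. The average power of any rank test against them is at most $\alpha+o(1)$. ∎
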